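# Computing nearly optimal batch-samplings for block Kaczmarz methods with diagonally dominant Gram matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized batch-sampling Kaczmarz method projects onto at most $q$ of the $m$ equations of $Ax=b$, drawn from a static distribution. Xie and Yang proposed to learn this distribution, so as to approach the performance limit of the method without the cost of greedy selection. We solve this design problem approximately when $AA^\top$ is nonsingular and diagonally dominant after a diagonal scaling. For every $q$, the best static rate is within an absolute constant of the worst-case one-step rate of exact greedy selection. A semidefinite program followed by Gaussian thresholding finds, in randomized polynomial time, batches of size at most $(1+\varepsilon)q$ whose uniform sampling attains that rate up to a factor $O_\varepsilon(\log(2m/q))$. The class includes all full-row-rank matrices with at most two nonzeros per column. With three nonzeros per column, even an exponentially poor approximation of the optimal rate is NP-hard. For general sparse matrices of full row rank, both guarantees hold in minimax form, given the pattern of $AA^\top$ and a bound on a scaled condition number.

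## 1 Introduction

We study row-action solvers for the linear system
$$Ax=b,\qquad A\in\mathbb R^{m\times n},\quad \operatorname{rank}(A)=m. \tag{1.1}$$
Given a batch $\tau^{(k)}\subseteq[m]=\{1,\dots,m\}$ of row indices, the block Kaczmarz method performs the update
$$x^{(k+1)}=x^{(k)}+A_{\tau^{(k)}}^\dagger\big(b_{\tau^{(k)}}-A_{\tau^{(k)}}x^{(k)}\big). \tag{1.2}$$
With $x=A^\top y$, this is the block Gauss–Seidel method for $AA^\top y=b$.

Strohmer and Vershynin [17] proved expected linear convergence for randomly chosen rows, and Needell and Tropp [12] treated blocks drawn from a row paving. Gower and Richtárik [9] expressed the rate of an arbitrary sampling through its expected projector. The choice of sampling matters: a fixed partition can be arbitrarily slower than random subsets [19], and suitable samplings remove the influence of large singular values [6]. Greedy rules have guarantees at least as good as static ones [8, 10], but finding the best batch for a single step is NP-hard in general [14].

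Xie and Yang [20] describe a static rule by a joint distribution $\mathbf P$ on $q$-tuples of rows, and call the resulting scheme the randomized batch-sampling Kaczmarz (RBSK) method. They propose to optimize $\mathbf P$ once and reuse it in place of a greedy rule, and they leave this optimization open [20, Remark 5.2]. Their subsequent work [21] supports the idea by experiments with gradient-based training.

### 1.1 Motivation and contributions

The proposal raises two questions. First, can a static distribution compete with greedy selection? Second, can a nearly optimal distribution be found efficiently? For single rows, or for an explicit list of batches, the optimal probabilities solve a semidefinite program [5, 9]. For arbitrary batches this program has $\binom mq$ variables. Restricting it to pavings can lose a factor of order $q$ (Example 6.1). We know of no earlier polynomial-time method with a polylogarithmic approximation guarantee for growing $q$, even for shifted graph Laplacians.

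Our contributions are as follows. In the first two, $AA^\top$ is assumed to be diagonally dominant after a diagonal scaling.

1. **Static sampling matches greedy selection.** At the same batch size, the optimal static rate and the worst-case one-step greedy rate agree up to an absolute constant (Theorem 5.1). Consequently, no selection rule reduces the worst-case number of steps needed to halve the error by more than a constant factor.

2. **A nearly optimal distribution in polynomial time.** An $m\times m$ matrix can replace the tensor $\mathbf P$. From it we obtain $O_\varepsilon((m/q)\log^2m)$ batches of size at most $(1+\varepsilon)q$. Sampling them uniformly loses only $O_\varepsilon(\log(2m/q))$ against the greedy rate for size $q$, whatever the condition number (Theorem 5.2).

3. **General sparse systems.** The first two results cover matrices with two nonzeros per column. With three, approximation becomes NP-hard (Theorem 5.3). Both results survive in minimax form for each pattern of $AA^\top$ and each bound on a scaled condition number (Theorem 5.4).

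Several ingredients have earlier sources. Stable decompositions by partitions of unity are standard in Schwarz methods [10, 18]. The use of absolute values of random projections follows the proof of the $\pi/2$ theorem [13]. Our relaxation and its Gaussian rounding build on the approximation of the spectral profile by Raghavendra, Steurer and Tetali [15], which finds one good set; see [2] for related partitioning results. Theorem 5.4 is a quantitative relative of the duality between Property A and operator norm localization [16]. The main new step is Lemma 4.3, which turns the greedy guarantee into one localization matrix valid for all errors.

### 1.2 Organization

Section 2 collects preliminaries, and Section 3 defines the rates and the algorithm. The lemmas and theorems are proved in Sections 4 and 5. Section 6 works out two examples, and Section 7 concludes.

## 2 Preliminaries and Notations

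### 2.1 Factor width

A vector is *$q$-sparse* if it has at most $q$ nonzero entries. A matrix has *factor width at most $q$* if it is a sum of matrices $ww^\top$ with $q$-sparse $w$.

**Assumption (D).** The positive definite matrix $G=AA^\top$ has factor width at most two.

By [4], (D) holds exactly when $SGS$ is diagonally dominant for some positive diagonal $S$. It covers grounded and shifted graph Laplacians, nonsingular symmetric M-matrices, and every $A$ in (1.1) with at most two nonzeros per column.

Under (D), for elements $Y_1,\dots,Y_m$ of any real Hilbert space,
$$\mathcal E(Y):=\sum_{i,j}G_{ij}\langle Y_i,Y_j\rangle=\sum_\ell\|\alpha_\ell Y_{i(\ell)}-\beta_\ell Y_{j(\ell)}\|^2, \tag{2.1}$$
where the indices and real coefficients depend only on $G$.

### 2.2 Probabilistic inequalities

We use four standard facts.

* **Khintchine's inequality.** If $\sigma$ is a vector of independent uniform signs, then $\mathbb E|\langle x,\sigma\rangle|\ge\|x\|/2$.
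* **Gaussian pairs.** If $g,g'$ are jointly Gaussian standard normal variables with correlation $\rho$, Hermite expansion gives
$$|\operatorname{Cov}(f(g),h(g'))|\le|\rho|\,\|f(g)\|\,\|h(g')\|,\qquad \|f(g)-f(g')\|^2\le2(1-\rho)\|f'(g)\|^2, \tag{2.2}$$
for Lipschitz $f$ and square-integrable $h$.
* **Poisson sums.** For a Poisson process $\mathcal N$ with finite intensity $\lambda$, the Mecke formula states that $\mathbb E\sum_{z\in\mathcal N}F(z,\mathcal N)=\int\mathbb EF(z,\mathcal N\cup\{z\})\,d\lambda$. Also, $\mathbb E(\sum_{z\in\mathcal N}f(z))^2=\int f^2d\lambda+(\int f\,d\lambda)^2$.
* **Chernoff's bounds.** Let $\bar Z$ be the average of $N$ independent copies of $Z\in[0,B]$. If $\mathbb EZ\le M$, then $\Pr(\bar Z>2M)\le e^{-NM/(3B)}$. If $\mathbb EZ\ge M$, then $\Pr(\bar Z<M/2)\le e^{-NM/(8B)}$.

### 2.3 Notations

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, the spectral norm of a matrix, and the $L^2$ norm of a function or scalar random variable. We write $\|y\|_G^2=y^\top Gy$. The entrywise product is $\circ$, and $|G|$ is the entrywise absolute value. Throughout, $1\le q\le m$ and $L=\log(2m/q)$. Positive constants $c,C$ are absolute, while $c_\varepsilon,C_\varepsilon$ depend only on $\varepsilon\in(0,1]$.

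For $K\succeq0$ we put
$$a_i^2=K_{ii},\qquad d_{ij}^2=K_{ii}+K_{jj}-2K_{ij}.$$
If $K$ is the Gram matrix of $v_1,\dots,v_m$, then $a_i=\|v_i\|$ and $d_{ij}=\|v_i-v_j\|$.

## 3 The RBSK Method with an Optimized Sampling

A *batch-sampling of size $q$* is a distribution $\mathbf P$ on sets $\tau\subseteq[m]$ with $|\tau|\le q$; these are the effective sets of [20]. An empty batch is an idle step. The RBSK method applies (1.2) with independent batches from $\mathbf P$.

Let $x^{(0)}\in\operatorname{range}(A^\top)$, $e^{(k)}=x^{(k)}-A^\dagger b$ and $\Pi_\tau=A_\tau^\dagger A_\tau$. Then $e^{(k+1)}=(I-\Pi_{\tau^{(k)}})e^{(k)}$.

**Definition 3.1.** With $e$ ranging over the unit vectors of $\operatorname{range}(A^\top)$, the *rate of $\mathbf P$*, the *optimal static rate* and the *greedy rate* are
$$\mu(\mathbf P)=\min_e\mathbb E\|\Pi_\tau e\|^2,\qquad \mu_q=\max_{\mathbf P\text{ of size }q}\mu(\mathbf P),\qquad \gamma_q=\min_e\max_{|\tau|\le q}\|\Pi_\tau e\|^2 .$$

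These quantities depend only on $G$, are invariant under row scaling, and satisfy $0<\mu_q\le\gamma_q$. The rate determines the mean squared error up to a factor two in the exponent [9]:
$$(1-\mu(\mathbf P))^{2k}\le\max_{\|e^{(0)}\|=1}\mathbb E\|e^{(k)}\|^2\le(1-\mu(\mathbf P))^k. \tag{3.1}$$

The analysis in [20] uses one diagonal scaling for all batches. We let the scaling depend on the batch.

**Definition 3.2.** A *batch scaling* for $\mathbf P$ is a random vector $\phi\in\mathbb R^m$, supported in $\tau\sim\mathbf P$, with $\mathbb E\phi_i=1$ for all $i$. Put $K_\phi=\mathbb E\phi\phi^\top$. We call $\phi$ a *$\Lambda$-rounding* of $K\succeq0$ if
$$\|\phi_i\|\le\Lambda a_i,\qquad \|\phi_i-\phi_j\|\le\Lambda d_{ij}\qquad\text{for all }i,j.$$

We work with two compact convex sets of $m\times m$ matrices:
$$\mathcal K_q=\Big\{K\text{ of factor width}\le q:\ 1\le K_{ii}\le\tfrac mq,\ \ \sum_i\tfrac1{K_{ii}}\le2q\Big\},$$
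$$\mathcal R_q=\Big\{K\succeq0:\ 1\le K_{ii}\le\tfrac{2m}q,\ \ \sum_i\tfrac1{K_{ii}}\le2q,\ \ \sum_j\tfrac{K_{ij}^2}{K_{jj}}\le qK_{ii}\ \text{ for all } i\Big\}.$$
A matrix in $\mathcal K_q$ is the Gram matrix of vectors $v_i$ of which at most $q$ are nonzero at each coordinate $\omega$. The Cauchy–Schwarz inequality gives $K_{ij}^2/K_{jj}\le\sum_\omega v_i(\omega)^2\mathbf 1_{\{v_j(\omega)\ne0\}}$. Summing over $j$ shows that $\mathcal K_q\subseteq\mathcal R_q$.

The constraints of $\mathcal R_q$ can be written with $2\times2$ semidefinite blocks. Hence
$$T_q=\min\{T:\ K\in\mathcal R_q,\ K\circ G\preceq TG\} \tag{3.2}$$
is a semidefinite program with $O(m^2)$ variables.

**Algorithm 3.1 (Construction of the batch-sampling).**

*Input:* $G$, $q\ge2$ and $\varepsilon\in(0,1]$.

1. Find a feasible $K$ for (3.2) with objective value at most $2T_q$.
2. With $r=2+\lceil16/\varepsilon\rceil$, set
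$$p_i=\frac{\varepsilon}{16K_{ii}},\qquad R_{ij}=\Big(\frac{2K_{ij}}{K_{ii}+K_{jj}}\Big)^r .$$
3. Repeat $N=\lceil C_\varepsilon(m/q)\log^2m\rceil$ times: draw a centered Gaussian vector $g$ with covariance $R$, and form $\tau=\{i:Q(g_i)<p_i\}$. Here $Q$ is the standard normal upper tail function.
4. Discard the batches with $|\tau|>(1+\varepsilon)q$.

*Output:* the uniform distribution $\widehat{\mathbf P}$ on the remaining list.

The Cauchy matrix $[1/(K_{ii}+K_{jj})]$ is positive semidefinite, so $R$ is a correlation matrix by the Schur product theorem. Steps 2–4 are analyzed with exact real arithmetic, exact Gaussian draws and exact evaluation of $Q$.

## 4 Main Lemmas

The first lemma is the usual duality between rates and stable decompositions. It does not need (D).

**Lemma 4.1.**

(i) Suppose that every $y\in\mathbb R^m$ is the mean of a random vector $W$, supported in $\tau\sim\mathbf P$, with $\mathbb E\|W\|_G^2\le T\|y\|_G^2$. Then $\mu(\mathbf P)\ge1/T$. In particular, this holds if $\mathbf P$ has a batch scaling with $K_\phi\circ G\preceq TG$.

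(ii) Every $y\in\mathbb R^m$ is the mean of a finitely valued $q$-sparse random vector $W$ with $\|W\|_G^2\le\|y\|_G^2/\gamma_q$.

*Proof.* (i) For $e=A^\top y$ we have
$$\|e\|^2=\mathbb E\langle\Pi_\tau e,A^\top W\rangle\le(\mathbb E\|\Pi_\tau e\|^2)^{1/2}\sqrt T\,\|e\|.$$
For a batch scaling, take $W=\phi\circ y$.

(ii) Consider the convex hull of the unit balls of the spaces $\operatorname{range}(A_\tau^\top)$ with $|\tau|\le q$. Its support function on $\operatorname{range}(A^\top)$ is $\max_\tau\|\Pi_\tau e\|\ge\sqrt{\gamma_q}\|e\|$. It therefore contains the ball of radius $\sqrt{\gamma_q}$ in that space. The claim follows since $A^\top$ is injective. $\square$

**Lemma 4.2.** Under (D), $\gamma_q\le32q/m$.

*Proof.* Schur complements of $G$ have factor width at most two. Indeed, eliminating one variable $x$ uses Lagrange's identity
$$\min_x\sum_\ell(\alpha_\ell x-s_\ell)^2=\frac{\sum_{\ell<\ell'}(\alpha_\ell s_{\ell'}-\alpha_{\ell'}s_\ell)^2}{\sum_\ell\alpha_\ell^2},$$
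where each $s_\ell$ is a multiple of one other variable.

Let $y=G^{-1/2}\sigma$ with uniform signs $\sigma$. Given $\sigma$, draw $W$ from Lemma 4.1(ii). Then $\mathbb E\|W\|_G^2\le m/\gamma_q$. The set $J=\{i:\Pr(W_i\ne0)\le2q/m\}$ has at least $m/2$ elements. Write the Schur complement onto $J$ as
$$G'=((G^{-1})_{JJ})^{-1}=\sum_\ell w_\ell w_\ell^\top$$
with $2$-sparse $w_\ell$. Each $\langle w_\ell,W_J\rangle$ is nonzero with probability at most $4q/m$. The Cauchy–Schwarz, Jensen and Khintchine inequalities give
$$\mathbb E\langle w_\ell,W_J\rangle^2\ge\frac m{4q}\big(\mathbb E|\langle w_\ell,y_J\rangle|\big)^2\ge\frac m{16q}\mathbb E\langle w_\ell,y_J\rangle^2 .$$
Sum over $\ell$. Since $\|W\|_G\ge\|W_J\|_{G'}$ and $\mathbb E\|y_J\|_{G'}^2=|J|$, we obtain $m/\gamma_q\ge m^2/(32q)$. $\square$

The decomposition in Lemma 4.1(ii) depends on $y$. The next lemma removes this dependence.

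**Lemma 4.3.** Under (D), there is $K\in\mathcal K_q$ with $K\circ G\preceq(180/\gamma_q)\,G$.

*Proof.* Apply the minimax theorem to $\operatorname{tr}((K\circ G)Z)$, for $K\in\mathcal K_q$ and $Z\succeq0$ with $\operatorname{tr}(GZ)=1$. By continuity it suffices to treat $Z=XX^\top\succ0$. Denote the rows of $X$ by $X_i\neq0$. We must find vectors $v_i$, with Gram matrix in $\mathcal K_q$, such that
$$\mathcal E\big((v_i\otimes X_i)_i\big)\le(180/\gamma_q)\,\mathcal E(X). \tag{4.1}$$

Let $y=X\sigma$ with uniform signs $\sigma$. Given $\sigma$, draw $W$ from Lemma 4.1(ii). Regard the $W_i$ as elements of $L^2$ of the resulting finite probability space, and put $F_i=2|W_i|$. Then
$$\mathcal E(W)=\mathbb E\|W\|_G^2\le\mathcal E(X)/\gamma_q,\qquad \mathbb EF_i\ge2\mathbb E|y_i|\ge\|X_i\|.$$
Let $\pi$ be the nearest-point projection onto the ball of radius $\rho=\sqrt{m/q}$ in $L^2$, and set
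$$v_i=\pi(F_i/\|X_i\|).$$
At each sample point, at most $q$ of the $v_i$ are nonzero. Moreover, $\|F_i\|^2/\|X_i\|^2\ge1/\Pr(W_i\ne0)$, so
$$\|v_i\|^{-2}\le\max\{\Pr(W_i\ne0),\,q/m\}.$$
These numbers are at most one and sum to at most $2q$. Thus the Gram matrix of the $v_i$ belongs to $\mathcal K_q$.

To prove (4.1), define $H(x,F)=\pi(F/\|x\|)\otimes x$ for $x\ne0$, and $H(0,F)=0$. We claim that
$$\|H(x,F)-H(x',F')\|\le\|F-F'\|+2\rho\|x-x'\|. \tag{4.2}$$
This is clear if $x$ or $x'$ vanishes. Otherwise put $t=\|x\|$, $t'=\|x'\|$, $u=\pi(F/t)$ and $u'=\pi(F'/t')$. The vector $F'-t'u'$ lies in the normal cone of the ball at $u'$, so
$$u'=\pi\big(u'+(F'-t'u')/t\big).$$
Since $\pi$ is nonexpansive, $t\|u-u'\|\le\|F-F'\|+\rho|t-t'|$. Now (4.2) follows from
$$u\otimes x-u'\otimes x'=(u-u')\otimes x+u'\otimes(x-x').$$

For real $\alpha$ we have $H(\alpha x,|\alpha|F)=\alpha H(x,F)$. Hence (4.2) gives
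$$\|\alpha v_i\otimes X_i-\beta v_j\otimes X_j\|\le2\|\alpha W_i-\beta W_j\|+2\rho\|\alpha X_i-\beta X_j\|.$$
Apply this to each term of (2.1). Minkowski's inequality and Lemma 4.2 yield
$$\mathcal E\big((v_i\otimes X_i)_i\big)^{1/2}\le\big(2+2\sqrt{32}\big)\gamma_q^{-1/2}\mathcal E(X)^{1/2},$$
which proves (4.1). $\square$

**Lemma 4.4.** Assume (D). Let $K\succeq0$ satisfy $K\circ G\preceq TG$. If $\mathbf P$ has a batch scaling that is a $\Lambda$-rounding of $K$, then $\mu(\mathbf P)\ge1/(9\Lambda^2T)$.

*Proof.* Let $K$ be the Gram matrix of the $v_i$. Comparing diagonals gives $a_j^2\le T$. For real $s,t$,
$$\|s\phi_i-t\phi_j\|\le\Lambda\big(|s|d_{ij}+|s-t|a_j\big)\le\Lambda\big(\|sv_i-tv_j\|+2\sqrt T|s-t|\big).$$
Take $s=\alpha_\ell y_{i(\ell)}$ and $t=\beta_\ell y_{j(\ell)}$ in (2.1). Minkowski's inequality gives $y^\top(K_\phi\circ G)y\le9\Lambda^2T\|y\|_G^2$, and Lemma 4.1(i) applies. $\square$

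The two rounding lemmas below do not involve $G$. The first preserves the batch size and loses only a constant.

**Lemma 4.5.** Every $K\in\mathcal K_q$ has a $C$-rounding for some batch-sampling of size $q$.

*Proof.* Represent $K$ by vectors $v_i$ of which at most $q$ are nonzero at each coordinate $\omega$. Put $u_i(\omega)=|v_i(\omega)|/a_i$, so that $a_i\|u_i-u_j\|\le2d_{ij}$.

Let $\chi(z)=\max\{0,\min(z-1,2-z)\}$. For $x\ge0$, the function $s\mapsto\chi(x/s)$ has norm proportional to $x$ in $L^2((0,\infty),s\,ds)$. It is a $1$-Lipschitz function of $x$ in that space, because $\int\chi'(x/s)^2\,ds/s=\log2$ for $x>0$.

On triples $(\omega,s,t)$ with $s,t>0$, let $\lambda$ be the product of counting measure, $s\,ds$ and $t^{-3}dt$. Define
$$\xi_i(\omega,s,t)=C_0\,\chi(u_i(\omega)/s)\,t^2\chi(a_i/t),\qquad C_0^{-1}=\int\frac{\chi(z)}{z^3}dz\int\frac{\chi(z)}{z}dz .$$
Direct integration and the preceding observations give
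$$\int\xi_i\,d\lambda=1,\qquad \lambda(\xi_i\ne0)=\frac9{16a_i^2},\qquad \|\xi_i\|\le Ca_i,$$
$$\|\xi_i-\xi_j\|\le C\big(a_i\|u_i-u_j\|+|a_i-a_j|\big)\le 3Cd_{ij}.$$
The number $\nu$ of nonzero entries of $\xi$ satisfies $\nu\le q$ and $\int\nu\,d\lambda\le2q$. In particular, $\lambda(\nu>q/2)\le4$.

We pack these vectors into batches by tossing a fair coin.

* On heads, draw a point from the subprobability measure $\lambda/4$ on $\{\nu>q/2\}$ and set $\phi=8\xi$. With the remaining probability set $\phi=0$.
* On tails, draw a Poisson process of intensity $\lambda/8$ on $\{1\le\nu\le q/2\}$. Let $V$ be the sum of $\nu$ over its points. Since $\mathbb EV\le q/4$, we have $h(k):=\Pr(V\le q-k)\ge1/2$ for $k\le q/2$. Set $\phi=16\cdot\mathbf 1_{\{V\le q\}}\sum\xi/h(\nu)$, summed over the points.

In both cases $\phi$ is $q$-sparse; take $\tau$ to be its support. By the Mecke formula, the two cases contribute $\int_{\nu>q/2}\xi_i\,d\lambda$ and $\int_{\nu\le q/2}\xi_i\,d\lambda$ to $\mathbb E\phi_i$. Hence $\mathbb E\phi_i=1$.

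Finally, let $\zeta$ be $\xi_i$ or $|\xi_i-\xi_j|$. Its support has measure at most two, so its Poisson sum has second moment at most $\frac18\|\zeta\|^2+\frac2{64}\|\zeta\|^2$. Together with the case of heads, this gives $\|\phi_i\|\le C\|\xi_i\|$ and $\|\phi_i-\phi_j\|\le C\|\xi_i-\xi_j\|$. $\square$

**Lemma 4.6.** Let $m\ge2$, and apply Steps 2–4 of Algorithm 3.1 to any $K\in\mathcal R_q$. With probability at least $9/10$, the output has a batch scaling that is a $C_\varepsilon\sqrt L$-rounding of $K$.

*Proof.* For $0<p\le1/16$ define
$$f_p(x)=\frac2p\Big(1-\frac{Q(x)}p\Big)_+,\qquad \psi_i=f_{p_i}(g_i).$$
Since $Q(g_i)$ is uniform on $(0,1)$, we have $\mathbb E\psi_i=1$ and $\|\psi_i\|^2=4/(3p_i)$. The support of $\psi$ is $\tau$.

*Step 1: the batch size.* Put $c_{ij}=|K_{ij}|/(a_ia_j)$, so that $\sum_jc_{ij}^2\le q$. We have $|R_{ij}|\le2c_{ij}^ra_j/a_i$ and $\sqrt{p_j/p_i}=a_i/a_j$. By (2.2),
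$$\mathbb E[\psi_i\mathbf 1_{\{j\in\tau\}}]\le\min\{1,\ p_j+3c_{ij}^r\}\le p_j+(1+\varepsilon/4)c_{ij}^2 .$$
For the last inequality, use the bound $1$ if $(1+\varepsilon/4)c_{ij}^2\ge1$. Otherwise the choice of $r$ gives $c_{ij}^{r-2}\le1/3$.

Since $\sum_jp_j\le\varepsilon q/8$, it follows that $\mathbb E[\psi_i|\tau|]\le(1+\varepsilon/2)q$. Let $\iota$ be the indicator of $|\tau|\le(1+\varepsilon)q$. Markov's inequality under the density $\psi_i$ yields
$$\mathbb E[\psi_i\iota]\ge\varepsilon/4. \tag{4.3}$$

*Step 2: increments.* If $Q(t)=p$, then $|Q'(t)|/p=\mathbb E[g_1\mid g_1>t]\le\sqrt{2\log(1/p)}$, by Jensen's inequality for the moment generating function. Consequently,
$$|f_p'(x)|\le\frac{\sqrt{8\log(1/p)}}p\mathbf 1_{\{Q(x)<p\}},\qquad |\partial_pf_p(x)|\le\frac2{p^2}\mathbf 1_{\{Q(x)<p\}} \tag{4.4}$$
almost everywhere. Also,
$$\log(1/p_i)\le C_\varepsilon L,\qquad 1-R_{ij}\le r\,d_{ij}^2/(a_i^2+a_j^2).$$
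Change first $g_i$ to $g_j$, and then $p_i$ to $p_j$. By (2.2) and (4.4),
$$\|\psi_i-\psi_j\|\le\Big(\frac{16(1-R_{ij})\log(1/p_i)}{p_i}\Big)^{1/2}+4\big|p_i^{-1/2}-p_j^{-1/2}\big|\le C_\varepsilon\sqrt L\,d_{ij}. \tag{4.5}$$
The same two changes give the pointwise bound
$$|\psi_i-\psi_j|\le C_\varepsilon\big(\sqrt L\,a_i^2|g_i-g_j|+|a_i^2-a_j^2|\big)\le C_\varepsilon\sqrt{Lm/q}\;d_{ij}(1+|Z_{ij}|), \tag{4.6}$$
where $Z_{ij}$ is $g_i-g_j$ divided by its standard deviation. Pairs with $d_{ij}=0$ have $\psi_i=\psi_j$ and can be ignored.

*Step 3: the finite list.* Let $\widehat{\mathbb E}$ denote the average over the $N$ draws. With probability at least $9/10$, for all $i,j$,
$$h_i:=\widehat{\mathbb E}[\psi_i\iota]\ge\varepsilon/8,\qquad \widehat{\mathbb E}\mathbf 1_{\{i\in\tau\}}\le2p_i,\qquad \widehat{\mathbb E}(\psi_i-\psi_j)^2\le C_\varepsilon Ld_{ij}^2 . \tag{4.7}$$
Indeed, $\psi_i$ and $\mathbf 1_{\{i\in\tau\}}/p_i$ are bounded by $C_\varepsilon m/q$. Truncate $(\psi_i-\psi_j)^2/(Ld_{ij}^2)$ at $C_\varepsilon(m/q)\log m$. For a large enough constant, (4.6) shows that with probability at least $19/20$ no draw is affected. Chernoff's bounds, (4.3), (4.5) and a union bound now give (4.7).

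*Step 4: normalization.* Take norms with respect to $\widehat{\mathbb E}$, and put $\phi_i=\psi_i\iota/h_i$. Then $\widehat{\mathbb E}\phi_i=1$. By (4.7), $\|\psi_i\|^2\le8/p_i$, so $\|\phi_i\|\le C_\varepsilon a_i$.

Suppose that $p_i\ge p_j$. The difference $\psi_i-\psi_j$ is nonzero on a fraction at most $4p_i$ of the draws, so $|h_i-h_j|\le2\sqrt{p_i}\,\|\psi_i-\psi_j\|$. Therefore
$$\|\phi_i-\phi_j\|\le\frac{\|\psi_i-\psi_j\|}{h_j}+\frac{\|\psi_i\|\,|h_i-h_j|}{h_ih_j}\le C_\varepsilon\sqrt L\,d_{ij}.$$
If a fraction $\theta$ of the draws is retained, then $\theta\phi$ is a batch scaling for $\widehat{\mathbf P}$. Its norms are those of $\phi$ multiplied by $\sqrt\theta\le1$. $\square$

## 5 Main Theorems

Theorems 5.1 and 5.2 answer the two questions of Section 1.1 under (D). Corollary 5.1 extends the comparison to arbitrary selection rules. Theorems 5.3 and 5.4 describe what happens without (D).

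**Theorem 5.1.** Let $A$ have full row rank and satisfy (D). Then, for every $q$,
$$c\,\gamma_q\le\mu_q\le\gamma_q,$$
where $c>0$ is an absolute constant.

*Proof.* Take $K$ from Lemma 4.3, round it by Lemma 4.5, and apply Lemma 4.4. The upper bound follows from Definition 3.1. $\square$

**Theorem 5.2.** Let $A$ have full row rank and satisfy (D), with $G$ rational. Let $2\le q\le m$ and fix $\varepsilon\in(0,1]$. Algorithm 3.1 runs in time polynomial in the encoding length of $G$. It returns at most $C_\varepsilon(m/q)\log^2m$ batches, each of size at most $(1+\varepsilon)q$. With probability at least $9/10$,
$$\mu(\widehat{\mathbf P})\ge\frac{c_\varepsilon\,\gamma_q}{\log(2m/q)}\ge\frac{c_\varepsilon\,\mu_q}{\log(2m/q)} . \tag{5.1}$$
Moreover, the program (3.2) certifies that $\gamma_q\le180/T_q$.

*Proof.* Lemma 4.3 and $\mathcal K_q\subseteq\mathcal R_q$ give $T_q\le180/\gamma_q$. Lemmas 4.6 and 4.4 give $\mu(\widehat{\mathbf P})\ge c_\varepsilon/(LT_q)$, and (5.1) follows.

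It remains to justify Step 1. Since $q\ge2$, the bounded set $\mathcal R_q$ contains a ball of radius $c/m$ around $\frac{3m}{2q}I$. The objective $\lambda_{\max}(G^{-1}(K\circ G))$ is convex and at least one. Its Lipschitz constant is at most exponential in a polynomial of the input length. The ellipsoid method [11] therefore finds, in polynomial time, a feasible point with additive error at most one. $\square$

**Corollary 5.1.** Assume (D). Let $k_q$ be the least integer such that every initial error can be halved in norm by some sequence of $k_q$ steps (1.2) with batches of size at most $q$. The sequence may depend on the solution. Then an optimal static sampling of size $q$ satisfies
$$\mathbb E\|e^{(k)}\|^2\le\exp(-ck/k_q)\,\|e^{(0)}\|^2\qquad\text{for all }k\text{ and }e^{(0)}.$$
When (5.1) holds, $\widehat{\mathbf P}$ satisfies the same bound with $c_\varepsilon/L$ in place of $c$.

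*Proof.* We use the argument of Gao's union bound [7]. Let $e^{(0)}$ be a unit vector attaining $\gamma_q$. For any sequence of batches,
$$e^{(0)}-e^{(k+1)}=\Pi_{\tau^{(k)}}e^{(0)}+(I-\Pi_{\tau^{(k)}})(e^{(0)}-e^{(k)}).$$
The two terms are orthogonal, so induction gives $\|e^{(0)}-e^{(k)}\|^2\le k\gamma_q$. Hence $k_q\ge1/(4\gamma_q)$. Combine this with (3.1) and the two theorems. $\square$

**Remark 5.1.** The comparison concerns worst-case initial errors and the unrelaxed update (1.2). An adaptive rule may still be faster for a particular right-hand side or at high accuracy.

**Remark 5.2.** One list can serve a family of matrices. With $f=Ae$, we have $\|e\|^2=f^\top G^{-1}f$ and $\|\Pi_\tau e\|^2=f_\tau^\top(G_{\tau\tau})^{-1}f_\tau$. Suppose that $G_0\preceq G\preceq\beta G_0$ and that $G_0$ satisfies (D). Each rate then changes by at most a factor $\beta$. The list computed from $G_0$ therefore satisfies (5.1) for $G$ with an additional factor $\beta^{-2}$.

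**Theorem 5.3.** Fix an integer $B\ge1$. Given $q$ and a rational full-row-rank matrix $A$ with at most three nonzeros per column, it is NP-hard to distinguish
$$\mu_q\ge\frac1{16m^4}\qquad\text{from}\qquad\gamma_{Bq}\le m^24^{-m}.$$
Consequently, unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm returns, for all such inputs and with probability at least $2/3$, an explicitly listed sampling of size $Bq$ with rate at least $2^{-m}\mu_q$.

*Proof.* We use the following result of [3], as stated in [1]. Fix $\beta>1$. Given a family $\mathcal F$ of sets covering a finite set $U$ and an integer $k\le|\mathcal F|$, it is NP-hard to distinguish two cases: (yes) some $k$ members partition $U$; (no) every cover has at least $\beta k$ members. Take $\beta>2B$. By forming disjoint copies of the instance, we may assume that each member has fewer than $k$ elements.

Introduce free variables $t$ and $y_S$, $S\in\mathcal F$. If $u\in U$ lies in $S_1,\dots,S_d$, introduce variables and equations
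$$z_{u,l}=z_{u,l-1}-y_{S_l}\quad(1\le l\le d),\qquad\text{where } z_{u,0}=t,$$
and write $s_u=z_{u,d}$. Let $M$ be the number of variables so far. Attach to each $y_S$ and each $s_u$ a chain of $M$ new variables, each constrained to equal its predecessor.

Write all the equations as $A_0^\top w=0$, with $w\in\mathbb R^m$. Each nonfree variable has one defining equation, which has at most three terms. Set
$$A=[A_0,\ \eta I],\qquad\eta=2^{-m},\qquad q=M(k+1).$$
Then $\|w\|_G^2=\|A_0^\top w\|^2+\eta^2\|w\|^2$.

*The yes case.* Let $w^S$ solve the equations with $y_S=1$ and the other free variables zero. Let $w^0$ solve them with $t=1$ and $y$ the indicator of the partition. These vectors are $q$-sparse, with entries in $\{0,\pm1\}$.

Given $w$, let $w'$ be the solution with the same free variables. It is a combination of $w^0$ and the $w^S$ with coefficients of modulus at most $2\|w\|$. Following the defining equations gives $\|w-w'\|_\infty\le\|A_0^\top w\|_1\le\sqrt m\|w\|_G$. Also $G_{ii}\le m$.

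Thus $w$ is a sum of at most $2m$ multiples of $w^0$, the $w^S$ and the coordinate vectors, each of $G$-norm at most $2m\|w\|_G$. Sample the supports of these vectors uniformly. Lemma 4.1(i) gives $\mu_q\ge1/(16m^4)$.

*The no case.* A batch $\tau$ with $|\tau|\le Bq$ contains fewer than $\beta k$ complete chains. Take the sets whose chains it contains, and one covering set for each element whose chain it contains. These sets miss some $u\in U$.

Hence the chain of $s_u$, and the chain of every $y_S$ with $u\in S$, has a coordinate outside $\tau$. For $w$ supported in $\tau$, summing the corresponding equations gives
$$|t(w)|\le\|A_0^\top w\|_1\le\sqrt m\,\|w\|_G.$$
The solution with $t=1$ and $y=0$ has $G$-norm at most $\eta\sqrt m$. Applying Lemma 4.1(ii) to it gives $1\le m\eta\,\gamma_{Bq}^{-1/2}$, as required.

Finally, the rate of an explicit list can be compared with a threshold in polynomial time. This proves the last assertion. $\square$

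For general sparse systems we therefore optimize over a family. Let $\Gamma$ be a graph on $[m]$, and let $\kappa\ge3$ be rational. Denote by $\mathcal A(\Gamma,\kappa)$ the set of full-row-rank matrices with $m$ rows such that

* $G_{ij}=0$ whenever $i\ne j$ are nonadjacent in $\Gamma$, and
* $\|\,|SGS|\,\|\le\kappa\,\lambda_{\min}(SGS)$ for some nonsingular diagonal $S$.

If $\Gamma$ has maximum degree $\Delta$, taking absolute values changes the norm by at most a factor $\sqrt{\Delta+1}$.

**Theorem 5.4.** Let $2\le q\le m$, and let $\gamma_\Gamma$ be the infimum of $\gamma_q$ over $\mathcal A(\Gamma,\kappa)$. One sampling of size $q$ has rate at least $c\gamma_\Gamma$ for every $A\in\mathcal A(\Gamma,\kappa)$. For fixed $\varepsilon$, a sampling of size at most $(1+\varepsilon)q$ with rate at least $c_\varepsilon\gamma_\Gamma/L$ for every such $A$ can be computed from $(\Gamma,\kappa,q)$ in polynomial time, with probability at least $9/10$.

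*Proof.* We first find $K\in\mathcal K_q$ with
$$\max\Big\{\max_ia_i^2,\ \kappa\max_{ij\in\Gamma}d_{ij}^2\Big\}\le C/\gamma_\Gamma. \tag{5.2}$$
The identity belongs to the family and has $\gamma_q=q/m$. Hence $a_i^2\le m/q\le1/\gamma_\Gamma$ for every $K\in\mathcal K_q$.

Let $w$ be a probability distribution on the edges of $\Gamma$, if there are any, and let $\mathcal L_w$ be its weighted Laplacian. Put
$$D=\operatorname{diag}\Big(\tfrac1m+\sum_jw_{ij}\Big),\qquad G_w=D+\tfrac\kappa3\mathcal L_w.$$
This matrix satisfies (D). With $S=D^{-1/2}$, we have $SG_wS\succeq I$ and $\|\,|SG_wS|\,\|\le1+2\kappa/3\le\kappa$. So $G_w$ is the Gram matrix of a member of the family.

Apply Lemma 4.3 to $G_w$ and test the conclusion on the all-ones vector. Since $\operatorname{tr}D=3$, some $K\in\mathcal K_q$ satisfies $\frac\kappa3\sum_{ij\in\Gamma}w_{ij}d_{ij}^2\le540/\gamma_\Gamma$. The minimax theorem gives (5.2).

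Round this $K$ by Lemma 4.5. For the algorithm, instead minimize the left side of (5.2) over $\mathcal R_q$ to within a factor two, and use Lemma 4.6. We obtain a batch scaling with
$$\|\phi_i\|^2\le T,\qquad\|\phi_i-\phi_j\|^2\le T/\kappa\quad(ij\in\Gamma),$$
where $T=C/\gamma_\Gamma$ or $T=C_\varepsilon L/\gamma_\Gamma$, respectively.

Now take any $A$ in the family, with its rows scaled so that $S=I$. Put $z_i=(2T-\|\phi_i\|^2)^{1/2}$, so that $|z_i-z_j|\le\|\phi_i-\phi_j\|$. The entries of $K_\phi+zz^\top$ are $2T-E_{ij}$, where
$$E_{ij}=\tfrac12\big(\|\phi_i-\phi_j\|^2+(z_i-z_j)^2\big).$$
Here $E_{ii}=0$, and $0\le E_{ij}\le T/\kappa$ on edges. Hence
$$K_\phi\circ G\preceq2TG-E\circ G\preceq2TG+\frac T\kappa\|\,|G|\,\|\,I\preceq3TG,$$
and Lemma 4.1(i) completes the proof. $\square$

## 6 Examples

**Example 6.1 (Pavings can lose a factor $q$).** Let $H$ be the adjacency matrix of the $m$-cycle, let $2\le q\le m/2$, and put $G=(2+q^{-2})I-H$.

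Suppose that $\mathbf P$ is supported on a partition into blocks of size at most $q$. The proof of Lemma 4.1(ii), restricted to these blocks, gives $\sum_\tau\|\mathbf 1_\tau\|_G\le\mu(\mathbf P)^{-1/2}\|\mathbf 1\|_G$. There are at least $m/q$ blocks, $\|\mathbf 1_\tau\|_G^2\ge2$, and $\|\mathbf 1\|_G^2=m/q^2$. Thus $\mu(\mathbf P)\le1/(2m)$.

In contrast, draw a uniform arc of $q$ vertices, and let $\phi$ be a tent function on it, normalized to have mean one. Then $a^2:=\|\phi_i\|^2\le Cm/q$ and $d^2:=\|\phi_i-\phi_{i+1}\|^2\le Cm/q^3$. Therefore
$$K_\phi\circ G=a^2G+\tfrac12d^2H\preceq C(m/q)G,$$
and the rate is at least $cq/m$.

**Example 6.2 (The logarithmic gap of (3.2) is attained).** Index the rows by $\{\pm1\}^d$, where $d\ge4$ is a power of two. Let $q=m/d$ and $G=(1+1/d)I-H$, where $H$ is the transition matrix of the simple random walk on the cube. The matrix $K_{ij}=\langle i,j\rangle$ belongs to $\mathcal R_q$, and $K\circ G=dG+2H\preceq3dG$. Hence $T_q\le3d$.

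The logarithmic Sobolev inequality on the cube gives $\|w\|_G^2\ge d^{-1}\log(d/2)\|w\|^2$ for $2q$-sparse $w$. Apply Lemma 4.1(ii) to $\mathbf 1$, using $m=\mathbb E\langle\mathbf 1,W\rangle\le\sqrt{2q}\max\|W\|$. This yields
$$\frac1{\gamma_{2q}}\ge\frac d2\log\frac d2\ge\frac{T_q}6\log\frac m{2q}.$$
So no rounding, even with doubled batches, avoids a logarithmic loss relative to $T_q$.

## 7 Conclusions

When the Gram matrix is nonsingular and diagonally dominant after scaling, a static batch-sampling attains the worst-case one-step greedy rate up to a constant. With slightly larger batches, a sampling within $O_\varepsilon(\log(2m/q))$ of that rate can be computed in polynomial time and stored as a short list. For general sparse matrices the instance-wise problem is NP-hard, while the minimax problem for a given pattern and condition bound admits the same guarantees.

The constants have not been optimized, and we report no experiments. Solving (3.2) costs more than solving one linear system, so the construction is meant for offline design and reuse. It remains open whether another efficient method can avoid the logarithm or the enlargement of the batches, and whether the results extend to singular Gram matrices.
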